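# The Best Gain from Unsupervised Adversarial Examples Is (1+o(1))√(k/n) for Linear Autoencoders on Gaussian Data with 1 ≪ k ≪ n

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining an autoencoder on its own unsupervised adversarial examples (UAEs) has been reported to lower test error by up to 73.5%. We determine how large this gain can be for an exactly trained **linear** autoencoder with $k$ latent units, $n$ centered **Gaussian** samples and squared loss. When $k\to\infty$ and $k/n\to0$, with probability tending to one, no augmentation removes more than a fraction $(1+o(1))\sqrt{k/n}$ of the test error, whatever the dimension and covariance. The constant 1 is optimal: on suitable covariances it is approached by UAEs that have zero per-sample mutual information and no box constraint. We also prove, for all $n>k$, that rotation-equivariant augmentation cannot lower the expected test error in this model. The main bound gives the sharp constant in the relative error of principal component analysis (PCA). Its proof rests on a concavity property of Dyson Brownian motion.

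## 1 Introduction

Adversarial examples are usually defined through labels. Hsu et al. (2022) introduced a label-free version. A UAE for a sample $x$ shares little mutual information (MI) with $x$, yet the model's output on it is at least as close to $x$ as the output on $x$ itself. They add one UAE per training sample, retrain, and observe large reductions in reconstruction error, which they attribute to better generalization.

Their theory concerns the convergence of the attack. It leaves open how much retraining can gain and whether minimizing MI produces the gain. We answer both questions for linear autoencoders on Gaussian data. Exact training is possible there, so a gain cannot come from better optimization of the original training loss. Table 1 gives the answers.

| Data | Augmentation | Largest gain |
|---|---|---|
| Gaussian, $1\ll k\ll n$ | arbitrary | at most $(1+o(1))\sqrt{k/n}$ |
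| Gaussian, $1\ll k\ll n$, suitable covariance | zero-MI UAEs | at least $(1-\varepsilon)\sqrt{k/n}$ |
| Gaussian, any $n>k$ | rotation-equivariant | none in expected test error |
| A three-point distribution | zero-MI UAEs | arbitrarily close to 100% |

*Table 1: Gains over an exactly trained linear autoencoder under squared loss. The first two rows hold with probability tending to one, and the last with the probability in Proposition 1. The UAEs have no box constraint.*

Our contributions for this model are the following.

- We prove a lower bound on the test error after any augmentation of Gaussian data, in the regime $1\ll k\ll n$. It needs no eigengap and no restriction on the dimension (Theorem 1).
- We give an explicit rule for choosing among zero-MI UAEs that approaches the bound, including its constant (Theorem 2).
- We show that PCA minimizes expected test error among rotation-equivariant learners of linear autoencoders, for every Gaussian distribution (Theorem 3). Hence MI computed by random sampling, which is rotation-invariant, cannot help by itself.

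## 2 Related Work and Background

### 2.1 Adversarial Examples and Data Augmentation

Stutz et al. (2019) relate on-manifold adversarial examples to generalization errors, and Hsu et al. (2022) interpret UAEs in that way. Their similarity measure applies the neural estimator MINE (Belghazi et al. 2018) to features of one pair of inputs. Chen et al. (2020) analyze augmentation by known symmetries of the data distribution. Our bound also allows the added data to depend arbitrarily on the sample, the trained model and the distribution.

### 2.2 Reconstruction Error of PCA

Training a linear autoencoder amounts to PCA (Baldi and Hornik 1989). The closest earlier result to Theorem 1 is due to Cohen et al. (2015). Their projection-cost-preserving sketches imply that the relative excess error of PCA on Gaussian data is $O(\sqrt{k/n})$, with an unspecified constant. Reiß and Wahl (2020) give spectrum-dependent bounds, and we use their decomposition of the excess error. To our knowledge, the sharp worst-case constant was not known. Our matching example sits just below the spectral transition discovered by Baik et al. (2005).

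Mangoubi and Vishnoi (2022) use Dyson Brownian motion to bound errors in noisy low-rank approximation. We use it to prove a concavity inequality, which we transfer from complex to real matrices by the soft-maximum interpolation of Chatterjee (2005).

The closest result to Theorem 3 that we know is the order-preservation theorem of Sheena and Takemura (1992) for Stein's loss. That loss involves the inverse covariance. Reconstruction error involves the covariance itself, which we handle with the eigenvector moment flow of Bourgade and Yau (2017).

## 3 Methodology

### 3.1 MI of a Single Pair of Inputs

The random sampling method of Hsu et al. applies matrices $G\in\mathbb R^{d'\times d}$ with i.i.d. centered Gaussian entries to both inputs. For nonzero $x,x'$, the $d'$ coordinate pairs of $(Gx,Gx')$ are independent Gaussian pairs with correlation $\cos\angle(x,x')$. Per-sample MINE therefore estimates

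$$I(x,x')=-\frac{d'}2\log\big(1-\cos^2\angle(x,x')\big).$$

This quantity is zero exactly when $x\perp x'$.

### 3.2 Attack Formulation for Linear Autoencoders

Let $x_1,\dots,x_n\in\mathbb R^d$ be the training set, $S=\frac1n\sum_i x_ix_i^\top$, and $1\le k<\min(d,n)$. A *linear autoencoder* is an orthogonal projection of rank $k$. Exact training returns the projection $\hat P$ onto the top $k$ eigenvectors of $S$. Put $\hat Q=I-\hat P$.

With margin zero, as in the experiments of Hsu et al., an input $x'$ meets the UAE criterion for $x$ if $\|x-\hat Px'\|\le\|x-\hat Px\|$. Since

$$\|x-\hat Px'\|^2=\|x-\hat Px\|^2+\|\hat P(x-x')\|^2,$$

the criterion says that $\hat Px'=\hat Px$. We call $x'$ a *zero-MI UAE* if also $x'\perp x$. Such a point globally minimizes $I(x,\cdot)$ subject to the criterion. We impose neither the data box $[0,1]^d$ nor an $L_\infty$ bound on it.

The test error of a model $\Phi$ is $L(\Phi)=\mathbb E_x\|x-\Phi(x)\|^2$. The gain of a retrained model $\Phi'$ is

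$$\mathrm{Gain}(\Phi')=1-L(\Phi')/L(\hat P).$$

### 3.3 A Zero-MI Attack Algorithm

When $m=d-k\ge2$, a typical sample has many zero-MI UAEs. We select the one that vanishes on the coordinates of least variance.

> **Algorithm 1: Zero-MI Augmentation**
> 1. Compute $S$ and $\hat P$.
> 2. Let $J$ index the $m-1$ smallest diagonal entries of $S$.
> 3. For each $i$, solve the linear system $\hat Px_i'=\hat Px_i$, $\ \langle x_i,x_i'\rangle=0$, $\ (x_i')_j=0$ for $j\in J$.
> 4. Return the linear autoencoder $P'$ trained on $x_1,\dots,x_n,x_1',\dots,x_n'$.

### 3.4 The Limit of Data Augmentation

We use two assumptions.

- **A.1:** Training and test samples are i.i.d. $N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.
- **A.2:** We consider a sequence of problems with $k\to\infty$ and $\gamma:=k/n\to0$. Both $d$ and $\Sigma$ may vary arbitrarily.

The symbols $o_P$ and $O_P$ denote orders in probability along this sequence. Let $L^*=\sum_{j>k}\lambda_j$.

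**Theorem 1.** *Under A.1 and A.2, for every $\varepsilon>0$, with probability tending to one,*

$$L(\hat P)\le\big(1+(1+\varepsilon)\sqrt{k/n}\big)L^*.$$

*On this event, every model $\Phi'$ with values in a $k$-dimensional affine subspace has $\mathrm{Gain}(\Phi')\le(1+\varepsilon)\sqrt{k/n}$.*

*Proof.* See SuppMat 6.3.

The theorem covers any number of added samples, any constraints on them, and any number of retraining rounds. The retrained encoder may be nonlinear if the decoder is affine.

The usual argument bounds the excess test error by the amount of sampling noise that the model fits. We show that, to leading order, at most *half* of the fitted noise becomes excess test error. This halving yields the constant 1.

## 4 Evaluation of the Limit

### 4.1 UAEs Approach the Limit

**Theorem 2.** *Fix an integer $m\ge2$ and $\theta\in(0,1)$. Suppose A.1 and A.2 hold with $d=k+m$, and $\Sigma$ is diagonal with $m$ entries equal to $1-\theta\sqrt\gamma$ and the others equal to $1$. Then Algorithm 1 almost surely produces a zero-MI UAE for every sample, and*

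$$\mathrm{Gain}(P')\ge\big(\theta(1-1/m)-o_P(1)\big)\sqrt{k/n}.$$

*Proof.* See SuppMat 6.4.

Taking $\theta$ near 1 and $m$ large shows that neither bound in Theorem 1 holds with a smaller constant. The algorithm is not told which coordinates have low variance.

### 4.2 Equivariant UAEs Do Not Improve Reconstruction

A possibly randomized learner $P'$ is *rotation-equivariant* if $P'(Ox_1,\dots,Ox_n)$ has the law of $OP'(x_1,\dots,x_n)O^\top$ for every orthogonal $O$.

**Theorem 3.** *Under A.1, for all $1\le k<\min(d,n)$, every rotation-equivariant learner of a linear autoencoder satisfies $\mathbb EL(P')\ge\mathbb EL(\hat P)$.*

*Proof.* See SuppMat 6.5.

This covers the MinMax attack of Hsu et al. with random sampling and without its two clipping steps, followed by exact retraining with uniformly random tie-breaking. A rotation of the data can be absorbed into the Gaussian sampling matrices, and gradient steps commute with rotations. The MINE network and the step sizes are arbitrary. The gain in Theorem 2 thus depends on the use of coordinates in Algorithm 1.### 4.3 UAEs Can Exceed the Limit on Other Data

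Some assumption on the distribution is necessary.

**Proposition 1.** *Let $d=2$, $k=1$, $n\ge2$ and $\varepsilon>0$. There is a three-point distribution for which, with probability at least $1-\varepsilon-2^{1-n}$, every sample has a unique zero-MI UAE and retraining with these UAEs has gain at least $1-\varepsilon$.*

*Proof.* See SuppMat 6.6.

### 4.4 Comparison with Reported Gains

For the dense and sparse autoencoders of Hsu et al., $\sqrt{k/n}$ is 4.6% on MNIST and 5.9% on SVHN. Their reported gains for these models range from 11.6% to 73.5%. Our theorems do not apply to those experiments, which train neural networks on images for finitely many epochs. They show that gains of constant order cannot persist for exactly trained linear models on Gaussian data with $1\ll k\ll n$.

## 5 Conclusion

For linear autoencoders on Gaussian data with $1\ll k\ll n$, the largest gain from augmentation is $(1+o(1))\sqrt{k/n}$. Unconstrained zero-MI UAEs approach it, while rotation-equivariant attacks cannot lower the expected test error. We leave open the sharp limit when $k/n$ is bounded away from zero, and the case of nonlinear decoders.

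## References

- Anderson, Guionnet and Zeitouni (2010). *An Introduction to Random Matrices.*
- Bai and Yin (1988). Convergence to the semicircle law. *Ann. Probab.*
- Baik, Ben Arous and Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Baldi and Hornik (1989). Neural networks and principal component analysis. *Neural Networks.*
- Belghazi et al. (2018). Mutual information neural estimation. *ICML.*
- Benaych-Georges and Nadakuditi (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*
- Bourgade and Yau (2017). The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.*
- Chatterjee (2005). An error bound in the Sudakov–Fernique inequality. Preprint.
- Chen, Dobriban and Lee (2020). A group-theoretic framework for data augmentation. *JMLR.*
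- Cohen, Elder, Musco, Musco and Persu (2015). Dimensionality reduction for k-means clustering and low rank approximation. *STOC.*
- Davidson and Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
- Dyson (1962). A Brownian-motion model for the eigenvalues of a random matrix. *J. Math. Phys.*
- Grabiner (1999). Brownian motion in a Weyl chamber, non-colliding particles, and random matrices. *Ann. Inst. H. Poincaré.*
- Hsu, Chen, Lu, Liu and Yu (2022). Adversarial examples can be effective data augmentation for unsupervised machine learning. *AAAI.* arXiv:2103.01895.
- Koltchinskii and Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli.*
- Mangoubi and Vishnoi (2022). Re-analyze Gauss: Bounds for private matrix approximation via Dyson Brownian motion. *NeurIPS.*
- Reiß and Wahl (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.*
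- Sheena and Takemura (1992). Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss. *J. Multivariate Anal.*
- Stutz, Hein and Schiele (2019). Disentangling adversarial robustness and generalization. *CVPR.*

## 6 Supplementary Material

### 6.1 Notation and Cited Results

For matrices, $\|\cdot\|$ is the operator norm. Let $K_m(Y)$ be the sum of the $m$ largest eigenvalues of a Hermitian matrix $Y$. We normalize the real symmetric Gaussian ensemble $W$ (GOE) and the Hermitian one $H$ (GUE) by

$$\mathbb EW_{ab}W_{cd}=\delta_{ad}\delta_{bc}+\delta_{ac}\delta_{bd},\qquad \mathbb EH_{ab}H_{cd}=\delta_{ad}\delta_{bc}.$$

Their size is $N$, and $W_t,H_t$ are the corresponding matrix Brownian motions.

**F1.** Let $G$ be an $N\times n$ standard Gaussian matrix and $E=GG^\top/n-I$. If $N\to\infty$ and $N/n\to0$, the spectral distributions of $W/\sqrt N$ and $\sqrt{n/N}\,E$ converge in probability to the semicircle law on $[-2,2]$. Both matrices have norm $2+o_P(1)$ (Anderson et al. 2010; Bai and Yin 1988; Davidson and Szarek 2001). Hence their ordered eigenvalues are uniformly within $o_P(1)$ of the semicircle quantiles.

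**F2.** If $\hat C$ is the sample covariance of $n$ draws from $N(0,C)$ and $\|C\|=1$, then $\mathbb E\|\hat C-C\|=O(\sqrt{\operatorname{tr}C/n}+\operatorname{tr}C/n)$, with an absolute constant (Koltchinskii and Lounici 2017).

**F3.** If $\Pi$ is a deterministic orthogonal projection of fixed rank, then $\lambda_{\min}(W/\sqrt N-\Pi)\to-2$ in probability (Benaych-Georges and Nadakuditi 2011).

**F4.** Let $A$ have distinct eigenvalues $a_1>\dots>a_N$, and let $V(y)=\prod_{i<j}(y_i-y_j)$, a harmonic polynomial. The eigenvalues $y(t)$ of $A+H_t$ form a Brownian motion with drift $\nabla V/V$. For $\phi\ge0$,

$$\mathbb E\phi(y(t))=\mathbb E[\phi(\beta_t)V(\beta_t);\,t<T]/V(a),$$

where $\beta$ is standard Brownian motion from $a$ and $T$ is the first time two coordinates meet (Dyson 1962; Grabiner 1999).

**F5.** Let $A$ be real symmetric with distinct eigenvalues. The ordered eigenvalues $y_i(t)$ of $A+W_t$ almost surely never meet. If $u_i(t)$ are unit eigenvectors and $C$ is a fixed symmetric matrix, then $f_i(t)=\mathbb E[u_i(t)^\top Cu_i(t)\mid y(\cdot)]$ satisfies

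$$\dot f_i=\sum_{j\ne i}\frac{f_j-f_i}{(y_i-y_j)^2}.$$

This is the one-particle eigenvector moment flow (Bourgade and Yau 2017).

### 6.2 Sums of Eigenvalues under Gaussian Noise

**Lemma 1.** *For every Hermitian $A$, the function $t\mapsto\mathbb EK_m(A+\sqrt tH)$ is concave on $[0,\infty)$.*

*Proof.* By continuity, assume that $A$ has distinct eigenvalues. In F4, the drift of $\sum_{i\le m}y_i$ is $g/V$, where

$$g=\sum_{i\le m}\partial_iV=V\sum_{i\le m<j}\frac1{y_i-y_j}.$$

The polynomial $g$ is harmonic and is nonnegative on $\{y_1\ge\dots\ge y_N\}$. By F4,

$$\mathbb EK_m(A+H_t)-K_m(A)=\frac1{V(a)}\int_0^t\mathbb E[g(\beta_s);\,s<T]\,ds.$$

Optional stopping shows that the integrand equals $g(a)-\mathbb E[g(\beta_T);\,T\le s]$. This is nonincreasing in $s$. ∎

**Lemma 2.** *For every Hermitian $A$ and $s>0$,*

$$|\mathbb EK_m(A+sW)-\mathbb EK_m(A+sH)|\le sm\sqrt{6\log N}.$$

*Proof.* For $\tau>0$ and $Y$ with eigenvalues $y$, set

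$$\tilde K(Y)=f(y)=\tau\log\sum_{|J|=m}\exp\Big(\sum_{j\in J}y_j/\tau\Big).$$

The sum is, up to sign, a coefficient of the characteristic polynomial of $e^{Y/\tau}$, so $\tilde K$ is smooth. Also $K_m\le\tilde K\le K_m+\tau m\log N$.

Draw $J$ with probability proportional to its summand, and put $\pi_i=\Pr(i\in J)$. Then $\partial_if=\pi_i$, $\sum_i\pi_i=m$, and

$$|\partial_{ij}f|=\tau^{-1}|\operatorname{Cov}(1_{i\in J},1_{j\in J})|\le\frac{\pi_i+\pi_j}{2\tau}.$$

For $y_i>y_j$, exchanging $i$ and $j$ gives $\pi_i-\pi_j=\Pr(i\in J,\,j\notin J)(1-e^{-(y_i-y_j)/\tau})$. Thus

$$0\le\frac{\pi_i-\pi_j}{y_i-y_j}\le\frac{\pi_i+\pi_j}\tau.$$

Suppose $Y$ has simple spectrum and eigenvectors $U=(u_i)$. Writing $Z_{ij}=u_i^*Zu_j$, second-order perturbation theory gives

$$\nabla^2\tilde K(Y)[Z,Z]=\sum_{i,j}\partial_{ij}f\,Z_{ii}Z_{jj}+\sum_{i\ne j}\frac{\pi_i-\pi_j}{y_i-y_j}|Z_{ij}|^2.$$

For GUE $Z$, the means of $Z_{ii}Z_{jj}$ and $|Z_{ij}|^2$ are $\delta_{ij}$ and $1$. For GOE $Z$, each is larger by $C_{ij}=|u_i^\top u_j|^2$. Since $U^\top U$ is unitary, $C$ is doubly stochastic. The two mean Hessians therefore differ by at most

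$$\frac3{2\tau}\sum_{i,j}C_{ij}(\pi_i+\pi_j)=\frac{3m}\tau.$$

Gaussian integration by parts along $Y_v=A+s\sqrt v\,W+s\sqrt{1-v}\,H$, with $W,H$ independent, gives $|\frac d{dv}\mathbb E\tilde K(Y_v)|\le3s^2m/(2\tau)$. The difference in the lemma is thus at most $\tau m\log N+3s^2m/(2\tau)$. Minimize over $\tau$. ∎

For $F(s)=\mathbb EK_m(A+sW)-K_m(A)$, the two lemmas imply

$$F(s)\le s^2F(1)+15m\sqrt{\log N}\qquad(1\le s\le2).\tag{1}$$

**Lemma 3.** *Assume A.2, fix an integer $M$, and let $N=r+m$ with $0\le r\le k$ and $1\le m\le Mk$. The matrix $E$ in F1 can be coupled with a GOE matrix $W$ so that*

$$\|\sqrt nE-W\|=o_P(\sqrt k),\qquad\|W\|=O_P(\sqrt k),\qquad K_m(\pm W)\le(2+o_P(1))m\sqrt k.$$

*Proof.* Add independent rows to $G$ until it has $(M+1)k$ rows. Combine the Haar-distributed eigenvectors of the enlarged $E$ with independent GOE eigenvalues, in the same order. The result is a GOE matrix. F1 gives the first two bounds, which pass to principal submatrices.

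For the third bound, interlacing lets us assume $r=k$. Let $q(u)$ be the point with semicircle mass $u$ to its right, and put $\psi(x)=\int_0^xq(u)\,du$. The density is at most $1/\pi$, so $q(u)\le2-\pi u$. Hence

$$\psi(x)\le x(2-\pi x/2)\le2x\sqrt{1-x}\qquad(x\le1/2).$$

For $x>1/2$, we have $\psi(x)=\psi(1-x)\le2(1-x)\sqrt x\le2x\sqrt{1-x}$. By F1,

$$K_m(\pm W)\le N^{3/2}\psi(m/N)+o_P(m\sqrt N)\le(2+o_P(1))m\sqrt k.\qquad∎$$

### 6.3 Proof of Theorem 1

Take $\Sigma$ diagonal and scale it so that $\lambda_{k+1}=1$. Subscripts $h$ and $t$ denote the head indices $i\le k$ and the tail indices $i>k$. Let $Q^*$ project onto the tail, and put

$$D=\hat Q-Q^*,\qquad Z=S-\Sigma,\qquad p_i=|D_{ii}|.$$

Each row of $D$ is a row of $\hat Q$ or of $-\hat P$, so $p_i=\sum_jD_{ij}^2$. Also $D_{hh}\succeq0$, $D_{tt}=-\hat P_{tt}$ and $\operatorname{tr}D=0$. The excess error is therefore

$$\Delta:=L(\hat P)-L^*=\operatorname{tr}(\Sigma D)=\sum_i|\lambda_i-1|p_i.$$

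**First, we bound the order of $\Delta$.** Let $B=\sum_{i\le k}\lambda_ip_i$ and $b=\min(k,L^*)$. Since $B\le\Delta+k$ and $B\le L(\hat P)$, we have $B\le\Delta+b$. By F1, F2 and direct computation of second moments,

$$\xi_1:=\|\Sigma_{hh}^{-1/2}Z_{hh}\Sigma_{hh}^{-1/2}\|=O_P(\sqrt\gamma),\qquad \xi_2:=\|\Sigma_{hh}^{-1/2}Z_{ht}\|_F=O_P(\sqrt{\gamma L^*}),$$

$$\|Z_{tt}\|=O_P(\sqrt{L^*/n}+L^*/n),\qquad\|Z_{tt}\|_F=O_P(L^*/\sqrt n).$$

Optimality of $\hat P$ gives $\operatorname{tr}(SD)\le0$. Splitting into blocks,

$$\Delta\le-\operatorname{tr}(ZD)\le\xi_1B+2\xi_2\sqrt B+\min\big(k\|Z_{tt}\|,\sqrt k\|Z_{tt}\|_F\big).$$

Using $\xi_1=o_P(1)$ and $2\xi_2\sqrt\Delta\le\Delta/2+2\xi_2^2$, we obtain

$$\Delta=O_P\big(\sqrt{\gamma bL^*}+\gamma L^*\big).\tag{2}$$

If $L^*/k\to\infty$, this is $o_P(\sqrt\gamma L^*)$ and the first claim follows. Passing to subsequences, we may therefore assume $L^*\le Mk/2$ for a fixed integer $M$. By (2), $\Delta=O_P(\sqrt\gamma L^*)$ and $B=O_P(L^*)$.

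**Second, we restrict to eigenvalues near 1.** Let $\eta=\gamma^{1/4}$, which we may assume is at most $1/2$, and let $\mathcal I=\{i:|\lambda_i-1|\le\eta\}$. This set has $r\le k$ head indices and $m$ tail indices, where

$$1\le m\le L^*/(1-\eta)\le Mk.$$

The weight outside $\mathcal I$ is small:

$$\rho:=\sum_{i\notin\mathcal I}\max(\lambda_i,1)p_i\le2\Delta/\eta=o_P(L^*).$$

Consider the terms of $\operatorname{tr}(ZD)=\sum_{i,j}Z_{ij}D_{ij}$ that have an index outside $\mathcal I$.

- **Head–head terms.** The matrix $C=\Sigma_{hh}^{1/2}D_{hh}\Sigma_{hh}^{1/2}$ is positive semidefinite with trace $B$. Let $\Pi$ project onto the head indices in $\mathcal I$. Then $C-\Pi C\Pi=\Pi^\perp C+\Pi C\Pi^\perp$ has nuclear norm at most $2\sqrt{\rho B}$. These terms total at most $2\xi_1\sqrt{\rho B}$ in absolute value.
- **Head–tail terms.** The sum of $\lambda_iD_{ij}^2$ over the relevant pairs $i\le k<j$ is at most $2\rho$. With their transposes, these terms total at most $2\xi_2\sqrt{2\rho}$.
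- **Tail–tail terms.** These total at most $\|Z_{tt}\|_F\sqrt{2\rho}=O_P(\sqrt{\gamma L^*\rho})$, because $L^*\le Mk$.

All three totals are $o_P(\sqrt\gamma L^*)$.

A subscript $\mathcal I$ will denote a principal submatrix. We have $Z_{\mathcal I}=\Sigma_{\mathcal I}^{1/2}E\Sigma_{\mathcal I}^{1/2}$ and $\|\Sigma_{\mathcal I}-I\|\le\eta\to0$. Lemma 3 thus supplies a GOE matrix with $\|\sqrt nZ_{\mathcal I}-W\|=o_P(\sqrt k)$. Moreover,

$$0\preceq\hat Q_{\mathcal I}\preceq I,\qquad|\operatorname{tr}\hat Q_{\mathcal I}-m|\le\rho,\tag{3}$$

so $D_{\mathcal I}$ has nuclear norm at most $2m+\rho=O_P(L^*)$.

From now on, $\mathrm{err}$ denotes any term that is $o_P(\sqrt kL^*)$. Define the scaled excess error $e=\sqrt n\Delta$ and the fitted noise $w=-\operatorname{tr}(WD_{\mathcal I})$. We have shown that

$$\sqrt n\operatorname{tr}(SD)=e-w+\mathrm{err}.\tag{4}$$

**Third, we compare two noise levels.** Let $A=\sqrt n(I-\Sigma_{\mathcal I})$. Its $m$ largest eigenvalues belong to the tail, and the $m$-th largest is $0$. Maximizing over rank-$m$ orthogonal projections $Q$ on $\mathbb R^{\mathcal I}$, define

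$$\Psi(s)=\max_Q\operatorname{tr}\big((A-sW)(Q-Q^*_{\mathcal I})\big)=K_m(A-sW)-K_m(A)+s\operatorname{tr}(WQ^*_{\mathcal I}).$$

Its mean is the function $F(s)$ in (1). Since $\|Q-Q^*_{\mathcal I}\|_F^2\le2m$, the Gaussian Poincaré inequality gives $\operatorname{Var}\Psi(s)\le4s^2m$. Also $|\mathcal I|\le(M+1)k$. For fixed $s\in(1,2]$, (1) therefore yields

$$\Psi(s)\le s^2\Psi(1)+\mathrm{err}.\tag{5}$$

Extend a maximizer for $\Psi(1)$ by $Q^*$ outside $\mathcal I$. The result is a projection $Q$ of rank $d-k$ with $\sqrt n\operatorname{tr}(S(Q-Q^*))=-\Psi(1)+\mathrm{err}$. Optimality of $\hat Q$ and (4) give

$$\Psi(1)\le w-e+\mathrm{err}.\tag{6}$$

For any symmetric $Y$ with $m$-th largest eigenvalue $y_m$, (3) gives $\operatorname{tr}((Y-y_mI)\hat Q_{\mathcal I})\le K_m(Y)-my_m$, and hence

$$\operatorname{tr}(Y\hat Q_{\mathcal I})\le K_m(Y)+\rho|y_m|.\tag{7}$$

Apply (7) to $Y=A-sW$, for which $|y_m|\le s\|W\|$ by Weyl's inequality. Since $\operatorname{tr}(AD_{\mathcal I})=-\sqrt n\sum_{i\in\mathcal I}|\lambda_i-1|p_i\ge-e$, we get

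$$sw-e\le\Psi(s)+\mathrm{err}.\tag{8}$$

Apply (7) also to $Y=-W$. By Lemma 3 and $\operatorname{tr}(WQ^*_{\mathcal I})\sim N(0,2m)$,

$$w\le2\sqrt kL^*+\mathrm{err}.\tag{9}$$

**Finally, we combine the estimates.** Inequalities (5), (6) and (8) give $sw-e\le s^2(w-e)+\mathrm{err}$. Dividing by $s^2-1$ and using (9),

$$e\le\frac s{s+1}\,w+\mathrm{err}\le\frac{2s}{s+1}\sqrt kL^*+\mathrm{err}.$$

Choose $s$ with $2s/(s+1)<1+\varepsilon$. Then $\Delta\le(1+\varepsilon)\sqrt\gamma L^*$ with probability tending to one.

The mean squared distance from $x$ to any $k$-dimensional affine subspace is at least $L^*$. Therefore $\mathrm{Gain}(\Phi')\le1-L^*/L(\hat P)\le\Delta/L^*$. ∎

### 6.4 Proof of Theorem 2

**First, the UAEs exist.** The system in step 3 has $k+1+(m-1)=d$ equations. It suffices to show that, for each fixed $i$ and $J$, almost surely

$$(\ker\hat P\cap x_i^\perp)\cap\{v:v_j=0\text{ for }j\in J\}=\{0\}.$$

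This concerns null sets, so we may take $\Sigma=I$. Right multiplication of the $d\times n$ data matrix by an orthogonal matrix preserves its law and $\hat P$. It follows that $\hat Px_i$ and $\hat Qx_i$ are almost surely nonzero. Thus $\ker\hat P\cap x_i^\perp$ has dimension $m-1$. By left invariance it is uniformly distributed, so it almost surely meets a fixed subspace of codimension $m-1$ trivially. The solution $x_i'$ is nonzero because $\hat Px_i\ne0$.

**Second, PCA misses the low-variance coordinates.** Let $\Pi$ project onto these $m$ coordinates. Every linear autoencoder $P$ has

$$L(P)=m-\theta\sqrt\gamma\operatorname{tr}(\Pi(I-P)).\tag{10}$$

By Lemma 3, $\sqrt n(S-I)$ is within $o_P(\sqrt k)$ of $W-\theta\sqrt k\,\Pi$ in norm. This matrix is at most $W$, whose $m$ smallest eigenvalues are $(-2+o_P(1))\sqrt k$ by F1. Uniformly over unit $u\in\ker\hat P$, we therefore have

$$u^\top(W-\theta\sqrt k\,\Pi)u\le(-2+o_P(1))\sqrt k.$$

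By F3, $u^\top(W-\sqrt k\,\Pi)u\ge(-2-o_P(1))\sqrt k$. Subtracting gives $(1-\theta)\|\Pi u\|^2=o_P(1)$. Hence $L(\hat P)=m-o_P(\sqrt\gamma)$.

**Finally, retraining finds $m-1$ of them.** Chi-square tail bounds give

$$\max_j|S_{jj}-\Sigma_{jj}|=O_P\big(\sqrt{(\log k)/n}\big)=o_P(\sqrt\gamma).$$

So, with probability tending to one, all indices in $J$ have low variance.

Put $S'=\frac1n\sum_ix_i'x_i'^\top$ and $\zeta=\|S-I\|=o_P(1)$. For unit $u$ in the range of $\hat P$, the UAE criterion gives $\langle u,x_i'\rangle=\langle u,x_i\rangle$, so $u^\top(S+S')u\ge2(1-\zeta)$. Thus the top $k$ eigenvalues of $S+S'$ are at least $2(1-\zeta)$, and the others are at least $1-\zeta$. Consequently,

$$S+S'\succeq(1-\zeta)(I+P').$$

For $j\in J$ we have $S'_{jj}=0$, and hence $P'_{jj}\le2\zeta/(1-\zeta)$. By (10), $L(P')\le m-\theta\sqrt\gamma\,(m-1-o_P(1))$, which proves the claim. ∎

### 6.5 Proof of Theorem 3

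**First, we randomize the orientation.** Replace $\Sigma$ by $O\Sigma O^\top$ with $O$ Haar distributed. By equivariance, neither expected test error changes. The posterior density of $O$ is proportional to $\exp(-\frac n2\operatorname{tr}(O\Sigma^{-1}O^\top S))$.

Work in an eigenbasis of $S$, with eigenvalues $s_1\ge\dots\ge s_d$. Sign symmetry shows that the posterior mean $\bar\Sigma$ of $O\Sigma O^\top$ is diagonal. Its entries are $\sigma_i(s)=\mathbb E[u_i^\top\Sigma u_i]$, where the orthogonal matrix $(u_1,\dots,u_d)$ has Haar density proportional to

$$\exp\Big(-\frac n2\sum_is_i\,u_i^\top\Sigma^{-1}u_i\Big).\tag{11}$$

The posterior test error of a projection $P$ is $\operatorname{tr}(\bar\Sigma(I-P))$. It suffices to prove $\sigma_1(s)\ge\dots\ge\sigma_d(s)$, since $\hat P$ then minimizes this error for every sample.

**Second, we realize (11) by a matrix Brownian motion.** By continuity, assume that $\Sigma$ has distinct eigenvalues. Let $A=-n\Sigma^{-1}$. The density of $Y=A+W_1$ is proportional to $\exp(-\|Y-A\|_F^2/4)$. Conditional on its eigenvalues being $s$, its eigenvectors therefore have density (11).

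Apply F5 with $C=\Sigma$. The matrices $A$ and $\Sigma$ have the same ordered eigenvectors, so $f_i(0)=\lambda_i$.

**Finally, the flow preserves order.** Put $g_l=f_l-f_{l+1}$ and $c_{ij}=(y_i-y_j)^{-2}$. By F5,

$$\dot f_i=\sum_{l<i}g_l\sum_{j\le l}c_{ij}-\sum_{l\ge i}g_l\sum_{j>l}c_{ij}.$$

For $l\ne i$, the coefficient of $g_l$ in $\dot g_i$ is therefore

$$\sum_{j\le l}(c_{ij}-c_{i+1,j})\quad\text{if }l<i,\qquad\sum_{j>l}(c_{i+1,j}-c_{ij})\quad\text{if }l>i.$$

Both sums are nonnegative because the $y_i$ are ordered. A linear differential system with continuous coefficients and nonnegative off-diagonal coefficients preserves the nonnegative orthant. Thus $g_l(1)\ge0$ for every $l$.

Averaging over eigenvalue paths with endpoint $s$ gives the required order for almost every ordered $s$. Continuity of (11) gives it for all of them. ∎

### 6.6 Proof of Proposition 1

Give mass $p$ to $(0,R)$ and mass $(1-p)/2$ to each of $(1,\pm\tau)$, where $0<\tau<1$. With probability at least $1-np-2^{1-n}$, the sample contains both points $(1,\pm\tau)$ and does not contain $(0,R)$. Work on this event.

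The two observed points are neither parallel nor orthogonal, so neither is an eigenvector of $S$. Each sample then has the unique zero-MI UAE

$$x_i'=\hat Px_i-\frac{\|\hat Px_i\|^2}{\|\hat Qx_i\|^2}\,\hat Qx_i.$$

As $\tau\to0$, we have $\hat P\to e_1e_1^\top$ and $\|x_i'\|\to\infty$, and the line through $x_i'$ tends to the second coordinate axis. Hence $P'\to e_2e_2^\top$, uniformly over the finitely many sign patterns.

It follows that $L(\hat P)\to pR^2$ and $L(P')\to1-p$. Choose $0<p\le\min(\varepsilon,1)/n$, then $R$ large, and then $\tau$ small. ∎
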